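# Running time thresholds for the connected maximum coverage problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Rao approximate the connected maximum coverage problem within a factor of order $1/r$, where $r$ is the radius of an optimal solution. We determine what it costs to replace this factor by a constant. Let $a_0=1$ and $a_d=1-e^{-a_{d-1}}$. For a monotone submodular objective on $n$ nodes, every fixed factor strictly between $a_{d+1}$ and $a_d$, $d\ge1$, takes $n^{\Theta(r^{1/d})}$ value queries when $r$ is large. For every $r\ge2$ and small $\epsilon$, the factor $1-1/e-\epsilon$ takes $n^{\Theta(r/\epsilon)}$ queries. Hence $1-1/e$ can be approached with polynomially many queries but cannot be attained, even on trees of radius two. For explicitly given sets the same algorithms apply. The lower bounds then hold for deterministic running time, with an arbitrarily small loss in the powers of $r$ and $1/\epsilon$, assuming that 3-SAT with $\nu$ clauses cannot be solved in time $2^{O(\nu^{1-\delta})}$ for any $\delta>0$.

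*Keywords:* Approximation algorithms; Connected maximum coverage; Bounded radius subgraph; Lower bounds

## 1. Introduction

We study the connected maximum coverage problem when its optimal solution has bounded radius. An instance consists of a graph $G=(V,E)$ on $n$ nodes, a subset $S_v$ of an $N$-element set $P$ for each node $v$, and a budget $k$. A solution is a set $X$ of at most $k$ nodes that induces a connected subgraph, and its value is $|\bigcup_{v\in X}S_v|$. In *connected submodular maximization* the value is $f(X)$, for a monotone submodular function $f$ given by an oracle.

Vandin et al. [2] used the problem to search for cancer pathways, with genes as nodes and patients as elements. Their guarantee is of order $1/r$, where $r$ is the radius of an optimal solution. Hochbaum and Rao [1] improved it to $\max\{(1-1/e)(1/r-1/k),1/k\}$ and extended it to submodular objectives. Without the connectivity requirement, the best efficiently attainable factor is exactly $1-1/e$ [3, 4]. We ask how much of the gap between these two bounds can be closed, and at what cost.

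The polynomial time guarantee has since been improved. Cervenjak et al. [5] obtain $\Omega(\epsilon^3/r^\epsilon)$ for every fixed $\epsilon>0$. The submodular orienteering algorithm of Belgi and Nutov [6], which builds on Hajiaghayi and Yun [7], yields $\Omega(1/\log k)$. Recursive greedy algorithms [8, 9] trade time for quality by guessing many nodes at once, and reach a constant factor when the number of guesses is a fixed power of the solution size. On the negative side, the hardness of group Steiner tree [10] gives nearly logarithmic hardness for the versions with costs (see [5]). Time–approximation tradeoffs for directed Steiner tree, with factors that grow with $n$, appear in [7]. To our knowledge, none of this work identifies the time needed for a prescribed constant factor.

Our main contribution is to identify that time. It is governed by the sequence
$$a_0=1,\qquad a_d=1-e^{-a_{d-1}},$$
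which decreases to $0$ through $a_1=0.632\ldots$, $a_2=0.468\ldots$, $a_3=0.374\ldots$, $a_4=0.312\ldots$. Fix $d\ge1$ and $\alpha\in(a_{d+1},a_d)$. For large $r$, an $\alpha$-approximation for connected submodular maximization takes $n^{\Theta(r^{1/d})}$ queries. Thus the factors $0.63$ and $0.47$ both cost $n^{\Theta(r)}$, whereas $0.46$ costs only $n^{\Theta(\sqrt r)}$. The algorithm is deterministic. The lower bound is unconditional and holds for randomized algorithms on trees.

A second contribution concerns the factor $1-1/e$. At radius one the greedy algorithm attains it. At every radius $r\ge2$, we show that $1-1/e-\epsilon$ takes $n^{\Theta(r/\epsilon)}$ queries for small $\epsilon$. At any fixed radius, therefore, the factor $1/r$ in the bound of [1] can be removed up to an arbitrarily small loss, and from radius two on that loss is unavoidable.

For coverage with explicit sets the algorithms run in the same time, up to a polynomial in $N$. Assuming the Satisfiability Hypothesis stated below, we exclude deterministic algorithms with exponents $O(r^{1/d-\delta})$ and $O((1/\epsilon)^{1-\delta})$, respectively, for every $\delta>0$. In particular, under that hypothesis no deterministic polynomial time algorithm attains $1-1/e$ on trees of radius two.

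Our hard instances compose set systems along a tree, as in Halperin and Krauthgamer [10] and in the multi-level construction of Krishnaswamy and Sviridenko [11]. We choose the edge lengths from the tangents of $1-e^{-x}$ at the points $a_h$, which makes the lower bounds meet the algorithm at every threshold. Other borrowed ideas are credited where they are used.

## 2. Preliminaries and notations

A set of nodes is *connected* if it induces a connected subgraph, and its *radius* is the radius of that subgraph. We assume $2\le k\le n$. Algorithms receive an integer $r\ge1$, with the promise that some optimal solution has radius at most $r$. On a tree of radius at most $r$ the promise always holds. We write $z^*$ for the optimal value.

An *objective* is a monotone submodular function $f$ with $f(\emptyset)=0$. The marginal function $f(Y\mid X)=f(X\cup Y)-f(X)$ is again an objective. An oracle query returns the exact real value $f(X)$ of any set $X$. A randomized $\alpha$-approximation has expected value at least $\alpha z^*$, and its queries are counted in the worst case.

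**Definition 1.** The *Satisfiability Hypothesis* (SH) states that for no $\delta>0$ can 3-SAT with $\nu$ clauses be solved deterministically in time $2^{O(\nu^{1-\delta})}$.

This is Hypothesis 1.4 of [7]. It is weaker than the Exponential Time Hypothesis and, as noted in [7], it is compatible with the recent subexponential algorithms for 3-SAT.

For an integer $b\ge1$ and $\eta>0$, define
$$\psi_{b,\eta}(x)=\min\{1,\ (1+1/b)x,\ 1-e^{-x}+\eta\},\qquad x\ge0.$$
This function is concave and nondecreasing, and it vanishes at $0$. We also use
$$e^{-x(1+\theta)}\ge e^{-x}-\theta/e\qquad(x,\theta\ge0),\tag{1}$$
which follows from $e^{-x\theta}\ge1-x\theta$ and $xe^{-x}\le1/e$.

## 3. Hard instances of the maximum coverage problem

A *projection game* is a bipartite multigraph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end.

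**Theorem 1** ([12]; see [13] for the bi-regular form). *There is $c>0$ such that a 3-SAT formula with $\nu$ clauses and a number $\xi\in[\nu^{-c},1/2]$ can be transformed into a bi-regular projection game with $\nu^{1+o(1)}\mathrm{poly}(1/\xi)$ edges and alphabets of size $\exp(\mathrm{poly}(1/\xi))$. The time is polynomial in $\nu$ and the alphabet bound. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\xi$ fraction of them.*

The next lemma is Feige's reduction [4], followed by a merging of left vertices as in [14, 15]. We include a proof because we need a bound for every number of sets, and we need $\eta$ to vary with $\nu$.

**Lemma 1.** *There is a constant $C\ge3$ with the following property. Given a formula with $\nu$ clauses, $\nu$ large, an integer $1\le b\le\sqrt\nu$ and $\eta\in[\nu^{-1/C},1/2]$, one can construct a set system in time $\exp(\eta^{-C}\nu^{1+o(1)}/b)$ such that:*

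1. *if the formula is satisfiable, some $b$ sets cover all elements;*
2. *otherwise, for every $j$, any $j$ sets cover at most a $\psi_{b,\eta}(j/b)$ fraction of the elements.*

**Proof.** Let $t$ be the least power of two with $t\ge4/\eta$. Put $m=\lceil4t/\eta^2\rceil$ and $\xi=\eta/(4t^2m^2)$, and apply Theorem 1. By taking disjoint copies of the game we may assume that $K=|A|\ge\nu$. Let $\mathcal G$ be an $m$-wise independent family of functions $\Sigma_B\to\{1,\ldots,t\}$. Polynomials of degree less than $m$ over a field of characteristic two give such a family of size $\exp(\mathrm{poly}(1/\eta))$.

The elements are the tuples $(v,e_1,\ldots,e_t,g)$, where $v\in B$, the $e_i$ are edges at $v$ (repetitions allowed), and $g\in\mathcal G$. Let $u_i$ be the left end of $e_i$. In a random tuple, each $e_i$ is a uniform edge and each $u_i$ is uniform in $A$.

For $u\in A$ and $\sigma\in\Sigma_A$, the *basic set* $S(u,\sigma)$ consists of the tuples with $u_i=u$ and $g(\pi_{e_i}(\sigma))=i$ for some $i$. It contains at most a $1/K$ fraction of the elements. If a labeling satisfies all edges, its $K$ basic sets cover every tuple: take for $i$ the value of $g$ at the label of $v$.

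Suppose the formula is unsatisfiable. We claim that any $xK$ basic sets cover at most a fraction $1-e^{-x}+3\eta/4$. If $x>1/\eta$ this bound exceeds $1$, so let $x\le1/\eta$. Let $L(u)$ be the list of labels chosen for $u$. For a random tuple put $\Lambda_i=\pi_{e_i}(L(u_i))$ and $Z=\sum_i|L(u_i)|$. Then $\mathbb E Z=tx$, and so $\Pr[Z>m]\le\eta/4$.

For $i\ne j$, let $p_{ij}$ be the probability that $Z\le m$ and $\Lambda_i\cap\Lambda_j\ne\emptyset$. Label each $u$ with a random member of $L(u)$. Label each $v$ by choosing a random edge $(u,v)$ and projecting a fresh random member of $L(u)$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $p_{ij}/m^2$. Hence $\sum_{i<j}p_{ij}\le t^2m^2\xi=\eta/4$.

When $Z\le m$ and the $\Lambda_i$ are pairwise disjoint, the tuple is uncovered with probability at least $(1-1/t)^Z$ over $g$. By Jensen's inequality and (1), the uncovered fraction is at least
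$$(1-1/t)^{tx}-\eta/2\ \ge\ e^{-x(1+1/(t-1))}-\eta/2\ \ge\ e^{-x}-3\eta/4.$$
This proves the claim.

Now partition $A$ into $b$ nonempty groups of size at most $\lceil K/b\rceil$. For each group and each labeling of it, the final system has one set: the union of the corresponding basic sets. Part 1 is immediate.

Any $j$ final sets form a union of at most $(j/b)(1+b/K)K$ basic sets. Here $b/K\le1/b$ and $b/K\le\nu^{-1/2}\le\eta/4$. The size bound for basic sets, the claim and (1) give part 2.

There are at most $b|\Sigma_A|^{\lceil K/b\rceil}$ sets and $\exp(\mathrm{poly}(1/\eta)\log\nu)$ elements. A large enough $C$ gives the time bound and ensures $\xi\ge\nu^{-c}$. □

## 4. Lower bounds for the connected maximum coverage problem

### 4.1. The product tree

**Definition 2.** A *design* consists of a height $H\ge2$, positive integers $b_1,\ldots,b_H$, errors $\eta_1,\ldots,\eta_H\in(0,1/2]$, and positive integer lengths $\ell_0=1,\ell_1,\ldots,\ell_{H-1}$. Put
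$$K_0=1,\qquad K_h=\ell_h+b_hK_{h-1}\quad(1\le h<H).$$
The *budget* of the design is $k=1+b_HK_{H-1}$. Its *depth* is $\ell_0+\cdots+\ell_{H-1}$, which is at most $K_{H-1}$.

Given integers $M_h\ge b_h$, the *skeleton* is the rooted tree of height $H$ in which each node of height $h\ge1$ has $M_h$ children. The graph $G$ is obtained by replacing the edge above each skeleton node of height $h<H$ by a path of $\ell_h$ edges. Its radius is at most the depth of the design. The words "parent" and "child" refer to the skeleton.

A *planted subtree* contains the root and, for each of its skeleton nodes of height $h\ge1$, exactly $b_h$ children together with the connecting paths. It has exactly $k$ nodes.

For $X\subseteq V$, set $\phi_v(X)=\mathbf 1[v\in X]$ at a leaf $v$. At a skeleton node $v$ of height $h\ge1$ set
$$\phi_v(X)=\psi_{b_h,\eta_h}\Big(\frac1{b_h}\sum_{w\text{ child of }v}\phi_w(X)\Big).$$
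Write $\phi$ for the function at the root.

**Definition 3.** The *value* of a design is the supremum of $\phi(X)$ over all $M_1,\ldots,M_H$ and all connected sets $X$ of at most $k$ nodes.

To obtain a coverage instance, take for each $h$ the set system of Lemma 1 with parameters $b_h,\eta_h$, always from the same formula. Let $P_h$ be its ground set and $M_h$ its number of sets. Index the children of every node of height $h$ by these sets, and let $P=P_1\times\cdots\times P_H$. A leaf receives the Cartesian product of the $H$ sets on its path from the root. All other nodes receive the empty set.

**Lemma 2.** *If the formula is satisfiable, some planted subtree covers $P$. Otherwise every $X\subseteq V$ covers at most $\phi(X)N$ elements.*

**Proof.** In the first case, choose at each node the $b_h$ children whose sets cover $P_h$.

In the second case, draw $(y_1,\ldots,y_H)$ uniformly from $P$. Call a leaf *active* if it belongs to $X$. Call a skeleton node of height $h\ge1$ active if it has an active child whose indexing set contains $y_h$. The drawn element is covered exactly when the root is active.

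Let $v$ have height $h$, and let $Y$ be the number of its active children. Which children are active depends only on $y_1,\ldots,y_{h-1}$. Lemma 1, Jensen's inequality and induction on $h$ give
$$\Pr[v\text{ active}]\le\mathbb E\,\psi_{b_h,\eta_h}(Y/b_h)\le\psi_{b_h,\eta_h}(\mathbb EY/b_h)\le\phi_v(X).\qquad\square$$

It remains to find designs of small value. For a non-root skeleton node $v$ of height $h$, let $c_v(X)$ be the number of edges in the union of the paths joining the parent of $v$ to the leaves of $X$ in the subtree of $v$. If there are no such leaves, then $c_v=\phi_v=0$. Otherwise $c_v=\ell_h+\sum_wc_w$, where $w$ ranges over the children of $v$.

**Lemma 3.** *Suppose that $\phi_v(X)\le\rho\,c_v(X)$ for all $X$ and all children $v$ of the root. Then the design has value at most $1-e^{-z}+\eta_H$, where $z=(1+1/b_H)\rho K_{H-1}$.*

**Proof.** A connected set of at most $k$ nodes, together with the path from its highest node to the root, spans at most $k-1+K_{H-1}=(b_H+1)K_{H-1}$ edges. This bounds $\sum_vc_v(X)$. Hence the argument of $\psi_{b_H,\eta_H}$ at the root is at most $z$. □

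### 4.2. The thresholds $a_d$

We choose the lengths so that changing the number of children at any height, relative to a planted subtree, gains almost nothing per edge spent.

**Lemma 4.** *Let $d\ge1$, $0<\eta\le1/(2d)$ and $b\ge2/\eta$. There is a design with $H=d+1$, all $b_h=b$ and all $\eta_h=\eta$, whose depth is at most $(6b)^d$ and whose value is at most $a_{d+1}+(2d+2)\eta$.*

**Proof.** The tangent to $1-e^{-x}$ at $a_{h-1}$ has slope $1-a_h$. Its intercept is $\mu_h=a_h-(1-a_h)a_{h-1}\ge0$. Therefore
$$\psi_{b,\eta}(x)\le\mu_h+\eta+(1-a_h)x.\tag{2}$$
Let $\rho_0=1$ and $\rho_h=(1-a_h)\rho_{h-1}/b$. For $1\le h\le d$ we have $\rho_h\le\eta/2$, so we can compute a positive integer $\ell_h$ with
$$\mu_h+\eta\le\rho_h\ell_h\le\mu_h+2\eta.\tag{3}$$

We show by induction on $h\le d$ that
$$\phi_v\le\rho_hc_v\ \text{ at height }h,\qquad\text{and}\qquad\rho_hK_h\le a_h+2h\eta.$$
Both hold for $h=0$. For $h\ge1$ and $c_v>0$, inequalities (2) and (3) give
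$$\phi_v\le\mu_h+\eta+\frac{1-a_h}{b}\sum_w\rho_{h-1}c_w\le\rho_h\Big(\ell_h+\sum_wc_w\Big)=\rho_hc_v.$$
Moreover,
$$\rho_hK_h=\rho_h\ell_h+(1-a_h)\rho_{h-1}K_{h-1}\le\mu_h+2\eta+(1-a_h)a_{h-1}+2(h-1)\eta=a_h+2h\eta.$$

In particular $\rho_dK_d\le2$, and Lemma 3 applies with $z\le a_d+(2d+1)\eta$. Since $1-e^{-x}$ is 1-Lipschitz for $x\ge0$, the bound on the value follows.

Finally, $1-a_h=e^{-a_{h-1}}\ge1/e$. Hence the depth is at most $K_d\le2/\rho_d\le2(eb)^d\le(6b)^d$. □

**Theorem 2.** *Assume SH. Fix $d\ge1$, $\alpha>a_{d+1}$ and $0<\delta<1/d$. No deterministic $\alpha$-approximation for connected maximum coverage runs in time $(n+N)^{O(r^{1/d-\delta})}$, even on trees of radius at most $r$.*

**Proof.** Fix a rational $0<\eta\le1/(2d)$ with $a_{d+1}+(2d+2)\eta<\alpha$. Given a formula with $\nu$ clauses, use the design of Lemma 4 with $b=\lfloor\sqrt\nu\rfloor$, and let $r=(6b)^d$. The coverage instance is built in time $\exp(\nu^{1/2+o(1)})$.

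By Lemma 2, an $\alpha$-approximation on this instance decides whether the formula is satisfiable. Its running time would be
$$\exp\big(\nu^{1/2+o(1)}\cdot\nu^{(1-d\delta)/2}\big)=\exp\big(\nu^{1-d\delta/2+o(1)}\big),$$
contrary to SH. □

### 4.3. The factor $1-1/e$

Consider a star at the end of a path. Taking few of its leaves wastes the cost of the path, while taking many incurs overlap among their sets. The next lemma shows that this tension forces a loss even when the path is a single edge.

**Lemma 5.** *Let $r\ge2$ and $0<\epsilon\le1/300$. Consider the design with $H=2$ and*
$$\ell_1=r-1,\quad b_1=\Big\lfloor\frac{r-1}{10\epsilon}\Big\rfloor,\quad\eta_1=\frac1{100},\quad b_2\ge\frac1\epsilon,\quad\eta_2=\epsilon.$$
*It has depth $r$ and value at most $1-1/e-2\epsilon$.*

**Proof.** Let $\lambda=\ell_1/b_1$ and $\psi=\psi_{b_1,\eta_1}$. Then $10\epsilon\le\lambda\le1/30$ and $1/b_1\le\lambda$. We claim that
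$$\psi(x)\le(1-2\lambda)(x+\lambda)\qquad(x\ge0).\tag{4}$$
For $x\le1/4$, we have $\psi(x)\le(1+\lambda)x$ and $3\lambda x\le\lambda(1-2\lambda)$, which give (4). For $x\ge1/4$, concavity gives
$$\psi(x)/x\le4(1-e^{-1/4}+0.01)<0.93<1-2\lambda.$$

A child $v$ of the root with $xb_1>0$ chosen leaves has $c_v=b_1(x+\lambda)$. By (4), Lemma 3 applies with $\rho=(1-2\lambda)/b_1$, and
$$z\le(1+\epsilon)(1-2\lambda)(1+\lambda)\le(1+\epsilon)(1-\lambda)\le1-9\epsilon.$$
Using the tangent of $1-e^{-x}$ at $1$, the value is at most $1-1/e-9\epsilon/e+\epsilon\le1-1/e-2\epsilon$. □

**Theorem 3.** *Assume SH, and fix $r\ge2$ and $0<\delta\le1$. No deterministic algorithm, given $\epsilon$, finds a $(1-1/e-\epsilon)$-approximation for connected maximum coverage in time $(n+N)^{O((1/\epsilon)^{1-\delta})}$, even on trees of radius at most $r$. In particular, no deterministic polynomial time algorithm attains $1-1/e$ on trees of radius at most two.*

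**Proof.** Let $\beta=1/(4C)$, with $C$ from Lemma 1. Given a formula with $\nu$ clauses, use the design of Lemma 5 with $\epsilon=1/\lfloor\nu^\beta\rfloor$ and $b_2=\lfloor\sqrt\nu\rfloor$. Then $b_1=\Theta(\nu^\beta)$.

The two set systems are built in times $\exp(\nu^{1-\beta+o(1)})$ and $\exp(\nu^{3/4+o(1)})$. The whole instance is therefore built in time $\exp(\nu^{1-\beta+o(1)})$. By Lemmas 2 and 5, the algorithm would decide satisfiability in time $\exp(\nu^{1-\beta\delta+o(1)})$, contrary to SH. The last assertion is the case $\delta=1$, $r=2$. □

## 5. A matching approximation algorithm

The algorithm works for any objective. It greedily joins pieces of $O(r/\epsilon)$ nodes at a common center. Replacing the paths of [1] by such pieces is also the idea behind the radius reduction of [5], although here we must lose only $\epsilon$. Each piece is found by a recursion in the style of [8, 9], with continuous greedy selection in place of greedy selection.

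### 5.1. Finding one piece

The first lemma is a discrete form of the continuous greedy algorithm [16], close to the tabular greedy algorithm of [17].

**Lemma 6.** *Let $\mathcal F_1,\ldots,\mathcal F_p$ be nonempty families of node sets. Suppose that any objective can be maximized over each $\mathcal F_i$ within a factor $\beta\in(0,1]$. Let $g$ be an objective, let $z$ be the maximum of $g(X_1\cup\cdots\cup X_p)$ over $X_i\in\mathcal F_i$, and let $L\ge1$ be an integer.*

*Then $pL$ calls suffice to find such a union of value at least $(1-e^{-\beta}-p^2/L)z$. Evaluating an objective passed to a call, or selecting the output, takes $O(L^p)$ evaluations of $g$.*

**Proof.** Let $\tau_1,\ldots,\tau_p$ be independent and uniform in $\{1,\ldots,L\}$. In round $t=1,\ldots,L$ we choose sets $X_{i,t}\in\mathcal F_i$ that do not depend on $\tau$. Write
$$Y_t=\bigcup_{i:\tau_i\le t}X_{i,\tau_i},\qquad F_t=\mathbb E\,g(Y_t).$$
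The set $X_{i,t}$ is a $\beta$-approximate maximizer over $\mathcal F_i$ of the objective $g_t(X)=\mathbb E\,g(X\mid Y_{t-1})$. We compute expectations by enumerating $\tau$. Comparison with an optimal union gives
$$\sum_ig_t(X_{i,t})\ge\beta(z-F_{t-1}).$$

Conditioning on $\tau_i=t$ only removes the contribution of $\mathcal F_i$ from $Y_{t-1}$. By submodularity,
$$\mathbb E\big[\mathbf 1[\tau_i=t]\,g(X_{i,t}\mid Y_{t-1})\big]\ge g_t(X_{i,t})/L.$$
If $i$ is the only index with $\tau_i=t$, the gain in round $t$ equals $g(X_{i,t}\mid Y_{t-1})$. The probability that $\tau_i=t$ and some other $\tau_j=t$ is at most $p/L^2$, and each of these marginal values is at most $z$. Hence
$$F_t-F_{t-1}\ge\frac\beta L(z-F_{t-1})-\frac{p^2}{L^2}z.$$
It follows that $z-F_L\le(e^{-\beta}+p^2/L)z$. Output the best of the $L^p$ outcomes of $Y_L$. □

For nonempty $W\subseteq V$ and $s\ge0$, let $\mathcal C(W,s)$ be the family of connected sets that contain $W$ and have at most $s+1$ nodes. Fix an integer $q\ge1$.

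**Definition 4.** Let $h\ge2$ and $s\le q^h$. An *$h$-plan* for $(W,s)$ is a list of $p\le2q$ pairs $(W_i,s_i)$, with nonempty $W_i\subseteq V$ and integers $0\le s_i\le q^{h-1}$, such that
$$\sum_is_i\le s,\qquad W\subseteq\bigcup_iW_i,\qquad\sum_i|W_i|\le|W|+4q,$$
and the intersection graph of the sets $W_i$ is connected.

**Lemma 7.** *The members of $\mathcal C(W,s)$ are exactly the unions $X_1\cup\cdots\cup X_p$ with $X_i\in\mathcal C(W_i,s_i)$, taken over all $h$-plans.*

**Proof.** For such a union, spanning trees of the $X_i$ form a connected graph with at most $s$ edges. So the union belongs to $\mathcal C(W,s)$.

Conversely, root a spanning tree of $X\in\mathcal C(W,s)$, and let $t=\lceil q^{h-1}/2\rceil$. While at least $t$ edges remain, take a deepest node $v$ with at least $t$ edges below it. Each branch at $v$ has at most $t$ edges. We can therefore remove branches at $v$ that form a subtree with between $t$ and $2t-1\le q^{h-1}$ edges. The remainder is one more subtree, unless it is a single node of a subtree already removed. This gives $p\le2q$ edge-disjoint subtrees whose node sets $X_i$ cover $X$.

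Let $s_i$ be the number of edges of the $i$th subtree. Let $Z$ consist of $W$ and the top nodes of the subtrees, and put $W_i=Z\cap X_i$. A node is a non-top node of at most one subtree. Hence every shared node lies in $Z$, so the intersection graph is connected. For the same reason, $\sum_i|W_i|\le|Z|+p\le|W|+4q$. □

**Algorithm 1.** $\mathrm{Piece}_h(W,s,g)$, for $s\le q^h$ and an accuracy $\gamma>0$.

1. If $h=1$, enumerate $\mathcal C(W,s)$ and return a best member, or "empty".
2. For every $h$-plan, call $\mathrm{Piece}_{h-1}$ with the zero objective to test whether some $\mathcal C(W_i,s_i)$ is empty. If none is, apply Lemma 6 to these families, with $\mathrm{Piece}_{h-1}$ as the subroutine and $L=\lceil p^2/\gamma\rceil$.
3. Return the best union found, or "empty" if there is none.

By Lemmas 6 and 7 and induction on $h$, this procedure detects emptiness correctly and otherwise has factor at least
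$$a_{h-1}-(h-1)\gamma.\tag{5}$$
The induction uses that $1-e^{-x}$ is 1-Lipschitz for $x\ge0$. Our choice of $\gamma$ will keep (5) positive.

### 5.2. Joining the pieces

Let $d\ge1$ and $0<\epsilon<a_d$.

**Algorithm 2.** Radius algorithm.

1. Set $s_0=\lceil8r/\epsilon\rceil$, $J=\lceil(k-1)/s_0\rceil$, $s=\lfloor(k-1)/J\rfloor$, $q=\lceil s^{1/d}\rceil$ and $\gamma=\epsilon/(2d)$.
2. For each $u\in V$, start with $X=\{u\}$ and repeat $J$ times: add to $X$ the output of $\mathrm{Piece}_d(\{u\},s,f(\cdot\mid X))$.
3. Return the best set obtained.

The output is connected and has at most $1+Js\le k$ nodes.

**Theorem 4.** *Algorithm 2 is an $(a_d-\epsilon)$-approximation for connected submodular maximization. For fixed $d$ and $\epsilon$ it uses $n^{O(r^{1/d})}$ operations and queries. For $d=1$ it uses $n^{O(r/\epsilon)}$, with an absolute constant in the exponent.*

**Proof.** Let $V^*$ be an optimal solution of radius at most $r$, and consider the run in which $u$ is its center. By (5), each call has factor at least $\beta=a_{d-1}-\epsilon/2$. If $J=1$, then $V^*\in\mathcal C(\{u\},s)$, and we obtain at least $\beta z^*\ge(a_d-\epsilon)z^*$.

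Suppose $J\ge2$. Then
$$s+1>\frac{k-1}{J}>\frac{s_0}2\ge\frac{4r}{\epsilon}.\tag{6}$$
Let $g=f(\cdot\mid X)$ be the current objective. We claim that some member of $\mathcal C(\{u\},s)$ has value at least $\frac{s-r}{k-1}\,g(V^*)$. This is clear if $|V^*|\le s+1$.

Otherwise, list $V^*\setminus\{u\}$ in the preorder of a breadth-first tree of $G[V^*]$ rooted at $u$. Consider the cyclic intervals of $s-r$ nodes in this list. An ancestor of a node of an interval lies either in the interval or on the path from $u$ to its first node. So each interval, together with its ancestors, belongs to $\mathcal C(\{u\},s)$.

Give each listed node a weight equal to its marginal $g$-value with respect to the nodes preceding it. The weights sum to $g(V^*)$. By submodularity, the value of an interval is at least its weight. Averaging over the intervals proves the claim.

Since $g(V^*)\ge z^*-f(X)$, after $J$ rounds
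$$f(X)\ge\Big(1-\exp\Big(-\beta\,\frac{J(s-r)}{k-1}\Big)\Big)z^*.$$
By (6), $J(s-r)/(k-1)\ge1-(r+1)/(s+1)\ge1-\epsilon/2$. Hence
$$f(X)\ge(1-e^{-(a_{d-1}-\epsilon)})z^*\ge(a_d-\epsilon)z^*.$$

**Complexity:** We have $q\le n$, and $|W|\le1+4qd$ in every call. Thus a call has $n^{O(dq)}$ plans, and $L^p\le(n/\gamma)^{O(q)}$. The enumeration at the bottom takes $n^{O(q)}$ steps. Each of the other $d-1$ levels multiplies the work by $(n/\gamma)^{O(dq)}$, including the cost of evaluating the nested objectives. Since $q\le\lceil s_0^{1/d}\rceil$, both bounds follow. □

For coverage, the running time acquires an additional factor polynomial in $N$.

## 6. The bounds and a comparison with the results of Hochbaum and Rao

The table summarizes the cost of a fixed factor $\alpha$ for large $r$. The last column is proved in Section 7.

| Factor $\alpha$ | Coverage: exponent achieved | Coverage: exponent excluded under SH | Submodular: queries |
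|---|---|---|---|
| $(0.468\ldots,\,0.632\ldots)$ | $O(r)$ | $O(r^{1-\delta})$ | $n^{\Theta(r)}$ |
| $(0.374\ldots,\,0.468\ldots)$ | $O(r^{1/2})$ | $O(r^{1/2-\delta})$ | $n^{\Theta(r^{1/2})}$ |
| $(a_{d+1},\,a_d)$ | $O(r^{1/d})$ | $O(r^{1/d-\delta})$ | $n^{\Theta(r^{1/d})}$ |

At radius two, the guarantee of [1] is less than $0.317$. Theorem 4 raises it to any constant below $1-1/e$ in polynomial time, and under SH Theorem 3 shows that this range cannot be extended. Radius two is the first place where this happens. At radius one, the greedy algorithm of [3] applied to the neighbors of each possible center attains $1-1/e$.

We leave open the individual factors $\alpha=a_d$ with $d\ge2$. For these, our results place the query complexity between $n^{\Omega(r^{1/d})}$ and $n^{O(r^{1/(d-1)})}$.

## 7. Unconditional lower bounds for monotone submodular set functions

We keep the designs of Section 4 and hide a planted subtree from the oracle. The function used at each node is a continuous version of the one of Nemhauser and Wolsey [18], in the spirit of [19].

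For $0<\theta<1$, define
$$\chi(x)=\begin{cases}1-x,&0\le x\le\theta,\\(1-\theta)e^{-(x-\theta)/(1-\theta)},&x\ge\theta,\end{cases}\qquad
D(x,y)=\begin{cases}\chi(x+y),&0\le x\le\theta,\\(1-x)e^{-y/(1-\theta)},&\theta\le x\le1,\end{cases}$$
where $y\ge0$.

**Lemma 8.**

1. *The function $\chi$ is convex and decreasing, and $\max\{1-x,\,e^{-x}-\theta\}\le\chi(x)\le e^{-x}$.*
2. *We have $0\le D(x,y)\le\chi(x+y)$ and $D(1,y)=0$.*
3. *If $f_1$ and $f_2$ are objectives and $f_1\le1$, then $1-D(f_1,f_2)$ is an objective.*

**Proof.** The derivative $\chi'(x)=-\min\{1,e^{-(x-\theta)/(1-\theta)}\}$ is negative and nondecreasing. This gives convexity and $\chi(x)\ge1-x$. The upper bound holds on $[0,\theta]$, and beyond $\theta$ the function $\chi$ decays faster than $e^{-x}$. The bound $e^{-x}\le\theta+\chi(x)$ is trivial for $x\le\theta$. For $x=\theta+(1-\theta)y$ with $y\ge0$, convexity gives $e^{-x}\le\theta/e+(1-\theta)e^{-y}\le\theta+\chi(x)$.

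For $x\ge\theta$, the function $D(\cdot,y)$ is the tangent to $\chi(\cdot+y)$ at $\theta$. This proves part 2.

The two formulas for $D$ agree on $x=\theta$, and so do their first derivatives. In each region, both partial derivatives of $F=1-D$ are nonnegative and nonincreasing in both variables. The same therefore holds on the whole domain.

Let $X\subseteq X'$ and $v\notin X'$. Let $\mathbf p\le\mathbf p'$ be the values of $(f_1,f_2)$ at $X$ and $X'$, and let $\Delta\ge\Delta'\ge0$ be their increments on adding $v$. Then
$$0\le F(\mathbf p'+\Delta')-F(\mathbf p')\le F(\mathbf p+\Delta')-F(\mathbf p)\le F(\mathbf p+\Delta)-F(\mathbf p).$$
Together with $F(0,0)=0$, this proves part 3. □

**Lemma 9.** *Fix a design of value less than $\alpha$, and let $\omega=\min_h\eta_hb_h$. Let $G$ be its tree with all $M_h=M$, and let $k$ be its budget. If a randomized $\alpha$-approximation for all objectives on $G$ makes at most $Q$ queries, then $Q+1=\Omega(n^{\omega/(4H)-1})$ as $M\to\infty$.*

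**Proof.** At a skeleton node $v$ of height $h\ge1$, write
$$b=b_h,\qquad\theta=\eta_h/2,\qquad\tau=\min\{\eta_h/2,\,1/(b+1)\}.$$
Choose a uniformly random set $Z_v$ of $b$ children of $v$. At a leaf set $f_v(X)=f_v^0(X)=\mathbf 1[v\in X]$. At other skeleton nodes set
$$f_v=\min\Big\{1,\ \frac{1-D(x,y)}{1-\tau}\Big\},\qquad x=\frac1b\sum_{w\in Z_v}f_w,\quad y=\frac1b\sum_{w\notin Z_v}f_w,$$
$$f_v^0=\min\Big\{1,\ \frac{1-\chi\big(\frac1b\sum_wf_w^0\big)}{1-\tau}\Big\},$$
where all sums range over children of $v$. Let $f$ and $f^0$ be the functions at the root.

Truncation preserves monotone submodularity, so by Lemma 8 both are objectives. The function $f^0$ does not depend on the sets $Z_v$. The planted subtree that follows the sets $Z_v$ has $f$-value $1$.

For $a\in[0,1]$ we have $\min\{1,a/(1-\tau)\}\le a+\tau$, and $1/(1-\tau)\le1+1/b$. With Lemma 8(1), induction on the height gives $f^0\le\phi$.

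Fix $X$. Call $v$ *exposed* if
$$\sum_wf_w^0(X)<b\ln(1/\tau)\qquad\text{and}\qquad\sum_{w\in Z_v}f_w^0(X)>\theta b.$$
If no node is exposed, then $f_v(X)=f_v^0(X)$ for all $v$, by induction on the height. Indeed, if $x\le\theta$ the two formulas coincide. If $x+y\ge\ln(1/\tau)$, then $D(x,y)\le\chi(x+y)\le\tau$ and both equal $1$.

Call a child $w$ *heavy* if $f_w^0(X)>\theta/2$. The first condition for exposure leaves at most $2b\ln(1/\tau)/\theta$ heavy children, a number independent of $M$. The second requires $Z_v$ to contain more than $\theta b/2\ge\omega/4$ of them. Thus $v$ is exposed with probability $O(M^{-\omega/4})$, and
$$\Pr[f(X)\ne f^0(X)]=O(nM^{-\omega/4}).$$

Fix the random bits of the algorithm and run it on $f^0$. Its queries and its output do not depend on the sets $Z_v$. Except with probability $O((Q+1)nM^{-\omega/4})$, the run on $f$ is identical, and its output $X$ satisfies $f(X)=f^0(X)\le\phi(X)$. Since $f\le1=z^*$ and the design has value less than $\alpha$, this exceptional probability is bounded below by a positive constant. The lemma follows from $n=\Theta(M^H)$. □

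**Theorem 5.** *The following bounds hold for randomized algorithms for connected submodular maximization. In each case the budget $k$ is fixed, and the bound holds on infinitely many trees of radius at most $r$.*

1. *For every $d\ge1$ and $\alpha>a_{d+1}$ there is $c>0$ such that, for all sufficiently large $r$, an $\alpha$-approximation needs at least $n^{cr^{1/d}}$ queries.*
2. *There are $c,\epsilon_0>0$ such that, for all $r\ge2$ and $0<\epsilon\le\epsilon_0$, a $(1-1/e-\epsilon)$-approximation needs at least $n^{cr/\epsilon}$ queries.*

**Proof.** For part 1, fix $\eta$ as in the proof of Theorem 2, and use Lemma 4 with $b=\lfloor r^{1/d}/6\rfloor$. Lemma 9 applies with $H=d+1$ and $\omega=\eta b$.

For part 2, use Lemma 5 with $b_2=\lceil b_1/\epsilon\rceil$. Lemma 9 applies with $H=2$ and $\omega=b_1/100\ge r/(4000\epsilon)$. □

Theorems 4 and 5 together give the query complexities $n^{\Theta(r^{1/d})}$ and $n^{\Theta(r/\epsilon)}$ stated in the introduction. Because $k$ is fixed while $n$ grows, the lower bounds persist if the algorithm is allowed an additional factor that is an arbitrary function of $k$.
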